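# Local limit theorems and Edgeworth expansions of recursive kernel estimators of density under strong mixing assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_i\}$ be stationary and α-mixing, with marginal density continuous and positive at $x$ and bivariate densities uniformly bounded near $(x,x)$. We study the recursive density estimators

$$\widehat f_n(x)=\frac1{n\sqrt{b_n}}\sum_{j=1}^n b_j^{-1/2}K\Big(\frac{x-X_j}{b_j}\Big),\qquad \widetilde f_n(x)=\frac1n\sum_{j=1}^n\frac1{b_j}K\Big(\frac{x-X_j}{b_j}\Big),$$

where $b_n=b_1n^{-\gamma}$, $0<\gamma<1$, and $K$ is any bounded kernel with bounded support. For the uniform kernel they take only finitely many values. Nevertheless, under geometric mixing they obey a local limit theorem on intervals as short as $\exp(-cn^{\nu})$, where $\nu=\min\{\gamma/2,(1-\gamma)/3\}$. If $\gamma\ge1/5$, $r\ge4$ and $\alpha(n)=O(n^{-\tau})$ with $\tau\ge2r-2$, they have an Edgeworth expansion with remainder $O((nb_n)^{1-r/2})$. For $\gamma<1/2$ the exponent $2r-2$ cannot be lowered. No Cramér type condition is needed, and the corresponding statements for the nonrecursive estimator are false.

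*2020 Mathematics Subject Classification.* 62G07, 62E20, 60F05.

*Key words and phrases.* Recursive kernel estimator, local limit theorem, Edgeworth expansion, α-mixing.

## 1. Introduction

Confidence intervals for a probability density rest on approximating the law of an estimator by a continuous law. The error of such an approximation is at least half of the largest atom of the estimator. Consider the classical kernel estimator

$$f_n(x)=\frac1{nb_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{b_n}\Big).$$

With the uniform kernel and independent data, $nb_nf_n(x)$ is binomial. Its standardized version lives on a lattice of span of order $(nb_n)^{-1/2}$ and has atoms of that order. So no continuous approximation can improve on the rate $(nb_n)^{-1/2}$. The Edgeworth expansions of Hall [9] and of Imai and Nishiyama [12] accordingly use a Cramér type condition that excludes this kernel.

The recursive estimators $\widetilde f_n(x)$ and $\widehat f_n(x)$ are due to Wolverton and Wagner [22] and to Wegman and Davies [21]. Masry [16] proved their asymptotic normality for dependent data. Berry–Esseen bounds were given by Liang and Baek [14] under negative association, and by Liu and Niu [15] under α-mixing with $\alpha(n)=O(n^{-\tau})$, $\tau>6$. The bounds in [15] are never of smaller order than $n^{-1/6}$. For $f_n(x)$ under strong mixing, see Kuffner, Lee and Young [13].

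The hypotheses of [15] allow the uniform kernel, for which both recursive estimators are purely discrete. However, recursion gives each observation its own weight. This suggests the question studied here: *how discrete is a recursive estimator, and does the barrier $(nb_n)^{-1/2}$ apply to it?*

We show that, for power bandwidths and sufficiently fast mixing, the barrier disappears for every bounded kernel with bounded support. Under geometric mixing the discreteness is invisible down to a stretched exponential scale. Under polynomial mixing we find, for $1/5\le\gamma<1/2$, the exact mixing exponent needed for each order of expansion. For the remainder $(nb_n)^{-1}$ this exponent is $6$, the number that appears in [15].

That unequal weights can smooth a sum of independent lattice variables is known from Albers, Bickel and van Zwet [1]; related effects are studied by Decrouez and Hall [7] and by Angst and Poly [2]. These results concern polynomial accuracy. The closest result at finer scales that we know is that of Bettin, Molteni and Sanna [3], who used finite differences to prove a local limit theorem for $\sum_{j\le n}\pm1/j$ at the scale $\exp(-c\log^2n)$. For signed sums of non-integer powers, Treeby [20] proved a density theorem. For mixing sequences, the standard theory of Götze and Hipp [8] requires exponential mixing, an approximate Markov property and a conditional Cramér condition. We have not found expansions or local limit theorems for the recursive estimators in the literature, even for independent data.

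Throughout, the mixing coefficients are

$$\alpha(n)=\sup_{k\ge1}\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_j,\,j\le k),\ B\in\sigma(X_j,\,j\ge k+n)\}.$$

Section 2 contains the assumptions and results. Section 3 states six lemmas and derives the results from them. The lemmas are proved in the Appendix (Section 4).

## 2. Main results

The letters $C,c$ denote positive constants that do not depend on $n$ and may differ at each occurrence. We write $\Phi$ for the standard normal law and its distribution function, and $|I|$ for the length of an interval $I$. The sequence $\{X_j\}$ is strictly stationary with marginal density $f$, and $x$ is fixed. We use the following assumptions.

- (A1) $f$ is continuous at $x$ and $f(x)>0$.
- (A2) The pairs $(X_1,X_{1+k})$, $k\ge1$, have densities that are bounded, uniformly in $k$, on a fixed neighborhood of $(x,x)$.
- (A3) $K$ is a bounded Borel function with bounded support, and $\int K=1$.
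- (A4) $b_n=b_1n^{-\gamma}$, where $b_1>0$ and $0<\gamma<1$.

*Remark 2.1.* Conditions (A1)–(A3) follow from the hypotheses of [15], and (A4) is the usual special case of their bandwidth condition. No joint density of three or more observations is assumed to exist.

Put

$$S_{1n}=\frac{\widehat f_n(x)-E\widehat f_n(x)}{\sqrt{\operatorname{Var}\widehat f_n(x)}},\qquad S_{2n}=\frac{\widetilde f_n(x)-E\widetilde f_n(x)}{\sqrt{\operatorname{Var}\widetilde f_n(x)}}.$$

For $v=1,2$, let $\kappa_l$ be the $l$-th cumulant of $S_{vn}$. For an integer $r\ge4$, the Edgeworth measure $G^{(r)}_{vn}$ is the signed measure with Fourier transform

$$e^{-u^2/2}\sum\ \prod_{l=3}^{r-1}\frac1{k_l!}\Big(\frac{\kappa_l(\mathrm iu)^l}{l!}\Big)^{k_l},$$

the sum being over integers $k_3,\dots,k_{r-1}\ge0$ with $\sum(l-2)k_l\le r-3$. For example, $G^{(4)}_{vn}$ has density $\Phi'(u)\{1+\kappa_3(u^3-3u)/6\}$.

**Theorem 2.1.** *Assume (A1)–(A4). Let $r\ge4$ and $\alpha(n)=O(n^{-\tau})$ with $\tau\ge2r-2$. Then $\kappa_l=O((nb_n)^{1-l/2})$ for $3\le l\le r$. For every $\epsilon>0$, for $v=1,2$, all large $n$ and all bounded or unbounded intervals $I$,*

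$$\big|P(S_{vn}\in I)-G^{(r)}_{vn}(I)\big|\le C\big\{\min(1,|I|)\,(nb_n)^{1-r/2}+b_n^{\tau-\epsilon}\big\}.$$

*In particular, the left side is $O((nb_n)^{1-r/2})$ uniformly in $I$ if $\gamma\tau>(1-\gamma)(r/2-1)$. This always holds when $\gamma\ge1/5$.*

**Corollary 2.1.** *Assume (A1)–(A4), $\gamma>1/7$ and $\alpha(n)=O(n^{-6})$. Then, for $v=1,2$,*

$$\sup_{u\ge0}\big|P(|S_{vn}|\le u)-(2\Phi(u)-1)\big|=O\big((nb_n)^{-1}\big).$$

*Suppose also that $1/5<\gamma<1/2$, that $\int uK(u)\,du=0$, and that $f''$ exists and is bounded near $x$. Then $S^*_{2n}=\{\widetilde f_n(x)-f(x)\}/\sqrt{\operatorname{Var}\widetilde f_n(x)}$ satisfies*

$$\sup_{u\ge0}\big|P(|S^*_{2n}|\le u)-(2\Phi(u)-1)\big|=O\big((nb_n)^{-1}+nb_n^5\big).$$

For $\gamma=1/3$ both errors are $O(n^{-2/3})$.

**Theorem 2.2.** *Assume (A1)–(A4) and $\alpha(n)=O(\rho^n)$ for some $0<\rho<1$. Put $\nu=\min\{\gamma/2,(1-\gamma)/3\}$. For every $r\ge4$, for $v=1,2$, all large $n$ and all intervals $I$,*

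$$\big|P(S_{vn}\in I)-G^{(r)}_{vn}(I)\big|\le C\big\{\min(1,|I|)\,(nb_n)^{1-r/2}+\exp(-cn^\nu)\big\}.$$

**Corollary 2.2.** *Under the assumptions of Theorem 2.2 there is $c>0$ such that $\sup_uP(S_{vn}=u)=O(\exp(-cn^\nu))$ and*

$$P(S_{vn}\in I)=\Phi(I)\big\{1+O\big((nb_n)^{-1/2}\big)\big\},$$

*uniformly over the intervals $I$ in a fixed bounded set with $|I|\ge\exp(-cn^\nu)$.*

The next theorem shows that the mixing exponent in Theorem 2.1 and Corollary 2.1 cannot be lowered when $\gamma<1/2$.

**Theorem 2.3.** *Let $r\ge4$, $0<\tau<2r-2$, $b_n=n^{-\gamma}$ with $0<\gamma<1/2$, $K=1_{[-1/2,1/2]}$ and $x=0$. There is a stationary sequence with marginal density $1_{[-1/2,1/2]}$, uniformly bounded bivariate densities and $\alpha(n)=O(n^{-\tau})$ such that, for some $c>0$, for $v=1,2$ and infinitely many $n$,*

$$\sup_I\big|P(S_{vn}\in I)-G^{(r)}_{vn}(I)\big|\ge n^c\,(nb_n)^{1-r/2}.$$

*If $r$ is even, the supremum may be restricted to the intervals $[-u,u]$.*

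*Remark 2.2.* Let the data be independent and $K=1_{[-1/2,1/2]}$.

(i) Put $p_j=P(|X_j-x|\le b_j/2)$. Then $S_{vn}$ has an atom of mass at least $\prod_j\max(p_j,1-p_j)\ge\exp(-Cn^{1-\gamma})$. So the last term in Theorem 2.2 has the right form. We do not claim that the value of $\nu$, or the term $b_n^{\tau-\epsilon}$ in Theorem 2.1, is optimal.

(ii) Condition (A4) cannot be weakened to $b_n\sim b_1n^{-\gamma}$. If $b_j=1/\lceil j^\gamma\rceil$, then $n\widetilde f_n(x)$ is an integer with variance of order $n/b_n$. By Chebyshev's inequality it has an atom of mass at least $c\sqrt{b_n/n}$, which is of larger order than $(nb_n)^{-1}$ when $\gamma<1/3$.

## 3. Proofs of main results

Except in the proof of Theorem 2.3, the assumptions of Theorem 2.1 are in force and $n$ is large. Fix $v$ and write $S=S_{vn}$, $G=G^{(r)}_{vn}$, $b=b_n$ and $N=nb$. Let $s=\gamma/2$ if $v=1$ and $s=\gamma$ if $v=2$. Put

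$$w_j=(j/n)^s,\qquad Y_j=w_jK\Big(\frac{x-X_j}{b_j}\Big)\quad(1\le j\le n),$$

and $Y_j=0$ for $j\le0$. Note that $w_j\le1$ and $w_j^2b_j\le b$. For an interval $J$ of integers, with $|J|$ elements, let

$$T_J=\sum_{j\in J}(Y_j-EY_j),\qquad \phi_J(t)=Ee^{\mathrm itT_J},\qquad V_J(t)=\sum_{j\in J}E(1-\cos tY_j).$$

Write $T=T_{[1,n]}$, $\phi=\phi_{[1,n]}$, $B^2=\operatorname{Var}T$ and $\theta=\min(1,t^2)$. Then $S=T/B$.

Let $K$ vanish outside $[-a,a]$, and let $A_j=\{|X_j-x|\le ab_j\}$. By (A1) and (A2),

$$P(A_j)\le Cb_j,\qquad P(A_i\cap A_j)\le Cb_ib_j\quad(i\ne j).\tag{3.1}$$

The following lemmas are proved in the Appendix.

**Lemma 3.1.** (a) *Let $Z_j$ be functions of $X_j$ with $|Z_j|\le C1_{A_j}$. If $j_1\le\dots\le j_l$ and $m=j_l-j_1\ge1$, then, whatever the mixing rate,*

$$|\operatorname{cum}(Z_{j_1},\dots,Z_{j_l})|\le C_l\min\{b_{j_1}^2,\alpha(\lceil m/l\rceil)\}.\tag{3.2}$$

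*For $1\le l\le r$ and $J\subset[1,n]$, the $l$-th cumulant of $\sum_{j\in J}Z_j$ is $O(\sum_{j\in J}b_j)$.*

(b) *We have $EY_j^2\le Cb$ for all $j$, $EY_j^2\ge cb$ for $n/2<j\le n$, and*

$$(EY_j)^2+\sum_{i<j}|\operatorname{Cov}(Y_i,Y_j)|\le Cb\,b_j^{1/4}.$$

*Hence $\operatorname{Var}T_J\le Cb|J|$ and $B^2\asymp N$. This part needs only $\tau>4$.*

The second lemma replaces the Markov property. It is a two-copy form of the expansions of Tikhomirov [19] and Heinrich [11]; duplicating the variables is a familiar device in statistical mechanics.

**Lemma 3.2.** *Let $J_-,W,J_+$ be adjacent intervals, in this order, with $L$ elements in all. Put*

$$D=\phi_{J_-\cup W\cup J_+}\,\phi_W-\phi_{J_-\cup W}\,\phi_{W\cup J_+}.$$

*Let $q,R$ be positive integers with $qR\le|W|$, and let $\delta=qbt^2$. Then*

$$|D(t)|\le C^R\{\alpha(q)+\delta^{R/4}\},\qquad |D^{(l)}(t)|\le C_RL^l\{\alpha(q)+\delta^{(R-l)/4}\}\quad(1\le l\le R).$$

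*If $W\subset(n/2,n]$, the first bound also holds with $\delta=qb$.*

The third lemma is the arithmetic input. Here $\|y\|$ is the distance from $y$ to the nearest integer.

**Lemma 3.3.** *Let $0<s<1$ and $t_*>0$. For large $n$ and $t_*\le t\le\exp(n^{1/5})$,*

$$\sum_{n/2<j\le n}\|t(j/n)^s\|^2\ge\frac{cn}{\log^2(n+t)}.$$

**Lemma 3.4.** *There is $c_0>0$ such that, for all real $t$ and all intervals $J\subset(n/2,n]$ with $|J|b\theta\le c_0$, we have $V_J(t)\le1/2$ and*

$$\tfrac34V_J(t)\le-\log|\phi_J(t)|\le\tfrac54V_J(t).$$

**Lemma 3.5.** *There is $c_1>0$ with the following property. If $|t|\le\exp(n^{1/5}/2)$ and the positive integers $L,q,R$ satisfy $L\le c_1N\theta$ and $qRb\le c_1$, then*

$$|\phi(t)|\le C\exp\Big(-\frac{cL}{\log^2(n+|t|)}\Big)+C^RL\{\alpha(q)+(qb)^{R/4}\}.$$

*The constants do not depend on $t,L,q,R$.*

**Lemma 3.6.** *For every sufficiently small $\eta>0$ and all $|u|\le2n^\eta$,*

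$$|\phi(u/B)-\widehat G(u)|\le CN^{1-r/2}(u^2+|u|^{3r})e^{-u^2/2}+Cn^{-r}.$$

*Proof of Theorem 2.1.* The bound on $\kappa_l$ follows from Lemma 3.1, since $\sum_{j\le n}b_j\le CN$. In particular $G$ has a bounded density and $|\widehat G(u)|\le Ce^{-u^2/4}$.

Put $d(u)=\phi(u/B)-\widehat G(u)$. For $1\le U_1\le U_2$ let

$$\mathcal I_1=\int_{|u|\le2U_1}|d(u)|\Big(1+\frac1{|u|}\Big)du,\qquad \mathcal I_2=\int_{U_1\le|u|\le U_2}\frac{|d(u)|}{|u|}\,du.$$

Take a smooth even function $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Gamma$ be the finite signed measure with Fourier transform $d(u)\chi(u/U_1)$. Its total mass is zero. By Fourier inversion its density is at most $\mathcal I_1$ in modulus, and $|\Gamma(I)|\le\min(1,|I|)\mathcal I_1$. Applying Lemma 4.2 to the law of $S$ and to $G+\Gamma$ gives

$$|P(S\in I)-G(I)|\le\min(1,|I|)\,\mathcal I_1+C\mathcal I_2+C(1+\mathcal I_1)/U_2.\tag{3.3}$$

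Take $U_1=n^\eta$ and $U_2=n^\tau$, with $\eta<\min\{\gamma,(1-\gamma)/2\}$ small. Lemma 3.6, together with $|d(u)|\le Cu^2$ for $|u|\le1$, gives $\mathcal I_1\le CN^{1-r/2}$.

If $U_1\le|u|\le U_2$ and $t=u/B$, then $N\theta\ge cn^{2\eta}$. Apply Lemma 3.5 with

$$L=\lfloor n^\eta\rfloor,\qquad q=\lfloor n^{-\eta}/b\rfloor,\tag{3.4}$$

and a fixed $R\ge4\tau/\eta$. It gives $|\phi(u/B)|\le Cn^{(\tau+1)\eta}b^\tau$. Hence $\mathcal I_2\le Cb^{\tau-\epsilon}$ if $\eta$ is small enough, and (3.3) proves the bound.

Finally, if $\gamma\ge1/5$, then $\gamma\tau\ge(2r-2)/5>(1-\gamma)(r/2-1)$. □

*Proof of Corollary 2.1.* Use Theorem 2.1 with $r=4$ and $\tau=6$. The correction term in the density of $G$ is odd, so $G([-u,u])=2\Phi(u)-1$. This gives the first bound.

Under the additional assumptions, Taylor's formula gives $E\widetilde f_n(x)-f(x)=O(n^{-1}\sum_{j\le n}b_j^2)=O(b^2)$. Thus $S^*_{2n}=S_{2n}+\mu$ with a constant $\mu=O(\sqrt{nb^5})$. Uniformly in $u$,

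$$G([-u-\mu,u-\mu])=2\Phi(u)-1+O(\mu^2+|\mu\kappa_3|),$$

and $|\mu\kappa_3|\le\mu^2+C/N$. □

*Proof of Theorem 2.2.* Let $\Lambda=c_2n^\nu$ with a small $c_2\le1/2$, and note that $\nu\le1/5$. We use (3.3) with $U_1=nB$ and $U_2=Be^\Lambda$.

For $|u|\le2n^\eta$ we use Lemma 3.6 as before. For $2n^\eta\le|u|\le2nB$ we use Lemma 3.5 with (3.4). Since the mixing is geometric, a large fixed $R$ makes $|\phi(u/B)|$ smaller than any prescribed negative power of $n$. Hence $\mathcal I_1\le CN^{1-r/2}$.

For $n\le|t|\le e^\Lambda$ take

$$L=\lfloor c_1N\rfloor,\qquad R=\lceil\Lambda\rceil,\qquad q=\lceil A\Lambda\rceil.$$

Here $A$ is so large that $C^RL\alpha(q)=O(e^{-2\Lambda})$. Because $2\nu\le\gamma$, we have $qRb\le c_1$ if $c_2$ is small. Also $qb\le Cn^{-\gamma/2}$, so $C^RL(qb)^{R/4}=O(e^{-2\Lambda})$. Because $3\nu\le1-\gamma$, we have $N\ge b_1\Lambda^3/c_2^3$. So the first term in Lemma 3.5 is also $O(e^{-2\Lambda})$ if $c_2$ is small. Therefore $\mathcal I_2\le C\Lambda e^{-2\Lambda}$, and (3.3) completes the proof. □

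*Proof of Corollary 2.2.* Apply Theorem 2.2 with $r=4$, first with $|I|=0$. For intervals in a bounded set, $G(I)=\Phi(I)\{1+O(N^{-1/2})\}$ and $\Phi(I)\asymp|I|$. The second assertion follows on halving the constant $c$ of Theorem 2.2. □

*Proof of Theorem 2.3.* We may increase $\tau$, so assume $2r-3<\tau<2r-2$. In particular $\tau>5$.

*Step 1. The process.* Choose integers $n_k$ with $n_{k+1}\ge e^{n_k}$. Put $h_k=n_k^{-\gamma}$ and $m_k=\lfloor h_k^{-2/\tau}\rfloor$. Take $n_1$ so large that $h_1\le1/8$ and $h_{k+1}\le h_k/4$ for all $k$.

Independently for all $j\in\mathbb Z$ and $k\ge1$, place a mark of level $k$ at $j$ with probability $h_k^2/m_k$. Such a mark *covers* the sites $j,\dots,j+m_k-1$. Let $\lambda_j$ be the largest level covering $j$, with $\lambda_j=0$ if there is none. It is finite almost surely, and $\pi_k=P(\lambda_j=k)\le h_k^2$ for $k\ge1$.

For $k\ge1$ let $g_k$ be the uniform density on $(h_k/4,h_k/2)$. These intervals are disjoint and $\pi_kg_k\le1/2$. Hence

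$$g_0=\pi_0^{-1}\Big(1_{[-1/2,1/2]}-\sum_{k\ge1}\pi_kg_k\Big)$$

is a density, and it is bounded by $2$. Given the marks, let the $X_j$ be independent with densities $g_{\lambda_j}$, generated from auxiliary independent uniform variables. The sequence is stationary, with the required marginal density.

With $h_0=1$ we have $P(\lambda_i=k,\lambda_j=l)\le h_kh_l$ and $g_k\le4/h_k$. At any point at most four pairs $(k,l)$ contribute to the density of $(X_i,X_j)$, which is therefore at most $64$.

Deleting the marks at sites $\le0$ makes $(X_j)_{j\ge q}$ independent of $(X_j)_{j\le0}$. It changes $(X_j)_{j\ge q}$ only if one of these marks covers $q$. Hence

$$\alpha(q)\le2\sum_{k:\,m_k>q}h_k^2\le4q^{-\tau}.$$

*Step 2. The cumulants.* Let $n=n_k$ and $m=m_k$, so that $b=h_k$. Then $\alpha(q)\le4e^{-2\gamma n}$ for $q\ge m$. By (3.2), the tuples of diameter greater than $lm$ contribute $o(1)$ to the $l$-th cumulant of $T$. Since $\sum_{j\le n}b_j^2\le CNb$ and $mb\le1$, it follows that for every $l\ge2$,

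$$|\operatorname{cum}_l(T)|\le C_l(N+m^{l-1}Nb)\le C_lNm^{l-2}.$$

Now $m^2\le n^{2/5}\le N$, and $B^2\asymp N$ by Lemma 3.1(b). So every cumulant, and hence every moment, of $S$ is bounded along $\{n_k\}$.

Take $l=r$. The tuples with a repeated index contribute $O(N+m^{r-2}Nb)$. For $j_1<\dots<j_r$, the moment formula for cumulants and (3.1) give

$$\operatorname{cum}(Y_{j_1},\dots,Y_{j_r})=E(Y_{j_1}\cdots Y_{j_r})+O(b_{j_1}^3).$$

Over the tuples of diameter at most $rm$, these errors sum to $o(m^{r-1}Nb)$. The expectations are nonnegative.

If $j_1>n/2$ and $j_r-j_1<m/2$, then $\lambda_{j_1}=\dots=\lambda_{j_r}=k$ with probability at least $b^2/4-2rh_{k+1}^2$. On this event each $Y_{j_i}\ge1/2$. There are at least $cnm^{r-1}$ such tuples, so $\operatorname{cum}_r(T)\ge cNbm^{r-1}-CN$. Since $bm^{r-1}\asymp b^{1-2(r-1)/\tau}$ and $\tau<2r-2$, there is $c'>0$ with

$$\kappa_r\ge n^{c'}N^{1-r/2}.$$

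*Step 3. The distance.* Let $\Delta$ be the supremum in the theorem. By the definition of $G$,

$$ES^r-\int u^r\,dG(u)=\kappa_r.$$

By Step 2, $|P(S\le u)-G((-\infty,u])|\le\min(\Delta,C_p|u|^{-p})$ for every $p$. Integration by parts gives $\kappa_r\le C_\epsilon\Delta^{1-\epsilon}$ for every $0<\epsilon<1$. A small $\epsilon$ yields the assertion. For even $r$ the integration by parts involves only the intervals $[-u,u]$. □

## 4. Appendix

We use three classical results.

**Lemma 4.1** ([10, Theorem A.5], [6, Theorem 5.1]). *If $\xi$ and $\zeta$ are bounded complex functions of $(X_j)_{j\le k}$ and $(X_j)_{j\ge k+q}$, respectively, then $|E\xi\zeta-E\xi E\zeta|\le16\|\xi\|_\infty\|\zeta\|_\infty\alpha(q)$. If $\{X_j'\}$ is an independent copy of $\{X_j\}$, the mixing coefficients of $\{(X_j,X_j')\}$ are at most $2\alpha(q)$.*

**Lemma 4.2** (Esseen's inequality, [17, Chapter 5]). *Let $F$ be a probability measure, and let $G$ be a finite signed measure of total mass one with a density bounded in modulus by $M$. For $U>0$ and all intervals $I$,*

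$$|F(I)-G(I)|\le C\int_{-U}^U\frac{|\widehat F(u)-\widehat G(u)|}{|u|}\,du+\frac{CM}U,$$

*where $C$ is absolute.*

**Lemma 4.3.** (a) (Two-constants theorem, [18, Section 4.3].) *There is an absolute $\omega\in(0,1)$ such that every analytic function $H$ on the unit disc with $|H|\le M$ satisfies*

$$\max_{|y|=1/2}|H(y)|\le M^{1-\omega}\max_{0\le y\le1/4}|H(y)|^\omega.$$

(b) (Markov's inequality, [4, Section 5.1].) *A polynomial $p$ of degree at most $k$ satisfies $\max_{[0,y]}|p'|\le2k^2y^{-1}\max_{[0,y]}|p|$.*

*Proof of Lemma 3.1.* (a) By (3.1), every term in the moment formula for the cumulant is $O(b_{j_1}b_{j_l})$. There is a gap of length at least $m/l$ between two consecutive indices. Replace the variables after this gap by an independent copy. The cumulant becomes zero, and by Lemma 4.1 each mixed moment changes by $O(\alpha(\lceil m/l\rceil))$. This proves (3.2).

For $l\ge2$ there are $O(m^{l-2})$ tuples with smallest index $j$ and diameter $m\ge1$. The tuples with smallest index $j$ therefore contribute at most

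$$Cb_j+C\sum_{m\ge1}m^{l-2}\min(b_j^2,m^{-\tau})\le Cb_j+Cb_j^{2-2(l-1)/\tau}\le Cb_j.$$

The case $l=1$ is (3.1).

(b) The bounds on $EY_j^2$ and $(EY_j)^2$ follow from (A1), (A3) and $w_j^2b_j\le b$. For $i<j$,

$$|\operatorname{Cov}(Y_i,Y_j)|\le Cw_iw_j\min\{b_ib_j,(j-i)^{-\tau}\}\le Cw_iw_j(b_ib_j)^{3/4}(j-i)^{-\tau/4}\le Cb\,b_j^{1/4}(j-i)^{-\tau/4}.$$

This is summable over $i$. The remaining assertions follow because $\sum_{j\le n}b_j^{1/4}=o(n)$. □

*Proof of Lemma 3.2.* We may assume $\delta\le1$. Put $e_J=e^{\mathrm itT_J}$, and let a prime refer to an independent copy of the whole sequence. Multiplying out shows that

$$2D=E\big[(e_{J_-}-e'_{J_-})\,e_We'_W\,(e_{J_+}-e'_{J_+})\big].$$

Split $W$ into successive intervals $W_1,\dots,W_R$ of length $q$ and a remainder $W_{R+1}$. For $h\le R$ write $e_{W_h}e'_{W_h}=1+U_h$. Then $|U_h|\le2$, and $E|U_h|\le C\sqrt\delta$ by Lemma 3.1(b). Expand $\prod_{h\le R}(1+U_h)$, which splits $2D$ into $2^R$ terms.

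Consider a term from which some $U_h$ is absent. Its integrand is a function of the pairs $(X_j,X_j')$ to the left of $W_h$, multiplied by a function of the pairs to the right of $W_h$. Each of these two functions changes sign when the copies are exchanged, and so has mean zero. By Lemma 4.1 the term is at most $C^R\alpha(q)$ in modulus.

The one remaining term is at most $4E\prod_{h\le R}|U_h|$. Bound $|U_h|$ by $2$ for even $h$, and apply Lemma 4.1 repeatedly to the odd $h$. This gives $C^R\{\alpha(q)+\delta^{R/4}\}$ and proves the first bound.

For the derivatives, apply Leibniz's rule to each term. The $k$-th derivative of each factor is at most $2(CL)^k$ in modulus, and has the same symmetry under exchange as that factor. So the terms with an absent $U_h$ are at most $C_RL^l\alpha(q)$. In the remaining term at least $R-l$ of the $U_h$ are not differentiated, and at least half of those have indices of the same parity. This gives the second bound.

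Finally, let $W\subset(n/2,n]$ and $\delta=qb$. Write instead $e_{W_h}e'_{W_h}=z_h+U_h$, where $z_h=\exp(-2\mathrm it\sum_{j\in W_h}EY_j)$ is a constant of modulus one. Then $U_h=0$ unless some $A_j$ or $A_j'$ with $j\in W_h$ occurs. Hence $E|U_h|\le Cqb\le C\sqrt\delta$, and the same argument applies. □

*Proof of Lemma 3.3.* If $t\le\sqrt n$, the sum equals $n\int_{1/2}^1\|tu^s\|^2du+O(t+1)$. The integral is positive and continuous in $t>0$ and tends to $1/24$ as $t\to\infty$. The assertion follows in this case.

Now let $t>\sqrt n$, and put

$$\Lambda=\log t,\qquad d=\lceil20\Lambda/\log n\rceil,\qquad m=\lceil2d^2\log n\rceil.$$

Then $m\le C\Lambda^2/\log n\le n^{2/5}$. Let $\varepsilon_k$ be the difference between $t(k/n)^s$ and a nearest integer, and let $\mathcal E=\sum_{n/2<k\le n}\varepsilon_k^2$.

We construct a difference operator with coefficients $0,\pm1$ that does not amplify the $\varepsilon_k$ much, and then tune its step so that it maps $t(k/n)^s$ to a number far from the integers. The pigeonhole construction in Step 1 and the use of Chebyshev polynomials in Step 2 are adapted from the theory of polynomials with small coefficients; see Borwein, Erdélyi and Kós [5].

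*Step 1. The coefficients.* Let $\mathcal J$ be the set of integers in $(n/2,3n/4]$, and let $\mathcal Y=n^{-1}\mathbb Z\cap[0,1/4]$. For $j\in\mathcal J$ and $y\in\mathcal Y$ put $h(j,y)=\lfloor jy/m\rfloor$. For $0\le i<m$, the map $j\mapsto j+ih(j,y)$ is an injection of $\mathcal J$ into $(n/2,n]$. For $\sigma\in\mathbb R^m$ define the seminorm $Q_y$ by

$$Q_y(\sigma)^2=\sum_{j\in\mathcal J}\Big(\sum_{i=0}^{m-1}\sigma_i\,\varepsilon_{j+ih(j,y)}\Big)^2.$$

For independent random signs $\sigma_i$, the inequalities of Khintchine and Minkowski give $(EQ_y^p)^{1/p}\le\sqrt{pm\mathcal E}$ for $p\ge2$. Take $p=\log n$. Then $Q_y>e\sqrt{m\mathcal E\log n}$ has probability at most $1/n$. As $\mathcal Y$ has at most $n/2$ points, at least $2^{m-1}$ sign vectors satisfy

$$Q_y(\sigma)\le e\sqrt{m\mathcal E\log n}\quad\text{for all }y\in\mathcal Y.\tag{4.1}$$

The integer vector $(\sum_i\sigma_ii^l)_{0\le l<d}$ takes at most $(3m^d)^d\le n^{d^2}\le e^{m/2}<2^{m-1}$ values. So two different sign vectors satisfying (4.1) give the same value. Half of their difference is a nonzero vector $(a_i)\in\{0,\pm1\}^m$ that satisfies (4.1) and

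$$\mu_l:=\sum_ia_i(i/m)^l=0\qquad(0\le l<d).$$

Define, for $|y|<1$,

$$H(y)=\sum_{i=0}^{m-1}a_i\Big(1+\frac{iy}m\Big)^s=\sum_{l\ge d}\binom sl\mu_ly^l.$$

We have $|H|\le2m$ and $|\mu_l|\le m$. Since $0<s<1$, also $cl^{-2}\le|\binom sl|\le1$ for $l\ge1$.

*Step 2. $H$ is not too small.* Let $k=\lceil2\sqrt m\rceil$, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put

$$p(z)=\Big(\frac{1-\mathcal T_k(1-2z)}{2k^2z}\Big)^2.$$

This polynomial has degree less than $2k$. It satisfies $p(0)=1$ and $0\le p(z)\le k^{-4}z^{-2}$ on $(0,1]$. If $i_0$ is the first index with $a_{i_0}\ne0$, then

$$\Big|\sum_ia_i\,p\Big(\frac{i-i_0}m\Big)\Big|\ge1-\frac{m^2}{k^4}\cdot\frac{\pi^2}6\ge\frac12.$$

The moduli of the coefficients of $z\mapsto p(z-i_0/m)$ have sum at most $C^k$. Hence $|\mu_l|\ge C^{-k}$ for some $l<2k$. Cauchy's estimate gives $\max_{|y|=1/2}|H|\ge e^{-C\sqrt m}$. By Lemma 4.3(a), with a new constant,

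$$\max_{0\le y\le1/4}|H(y)|\ge e^{-C\sqrt m}>1/t.$$

The last inequality holds because $\sqrt m\le C\Lambda/\sqrt{\log n}$.

*Step 3. The step length.* Since $H(0)=0$, there is a smallest $y_0\in(0,1/4]$ with $t|H(y_0)|=1/4$. From $|H(y_0)|\le2my_0^d$ we get $y_0^d\ge(8mt)^{-1}\ge t^{-2}$. Thus $y_0\ge n^{-1/10}$.

Let $H_*$ be the Taylor polynomial of $H$ of degree $\lceil3\Lambda\rceil$. On $[0,1/4]$,

$$t|H-H_*|\le2mt\,4^{-3\Lambda}\le t^{-2}\le1/n.$$

So $t|H_*|\le1$ on $[0,y_0]$. By Lemma 4.3(b), $t|H_*'|\le C\Lambda^2/y_0\le Cn^{1/2}$ there.

Choose $y\in\mathcal Y$ with $y_0-1/n<y\le y_0$. For $j\in\mathcal J$ put $y_j=mh(j,y)/j$. Then $0\le y_j\le y_0$ and $y_0-y_j\le3m/n\le3n^{-3/5}$. It follows that

$$1/4-Cn^{-1/10}\le t|H(y_j)|\le1/4.$$

Consequently

$$\sum_ia_i\,t\Big(\frac{j+ih(j,y)}n\Big)^s=(j/n)^s\,tH(y_j)$$

has modulus between $1/10$ and $1/4$. It differs from $\sum_ia_i\varepsilon_{j+ih(j,y)}$ by an integer, so the latter sum has modulus at least $1/10$ for every $j\in\mathcal J$. Now (4.1) gives

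$$|\mathcal J|/100\le e^2m\mathcal E\log n\le C\Lambda^2\mathcal E.\qquad□$$

*Proof of Lemma 3.4.* Clearly $V_J\le C|J|b\theta$, so $V_J\le1/2$ if $c_0$ is small. Let $t_*\in(0,1)$ be a small constant.

Suppose first that $|t|\le t_*$. By Lemma 3.1,

$$\sigma^2:=\operatorname{Var}T_J=(1+o(1))\sum_{j\in J}EY_j^2\asymp|J|b,\qquad ET_J^4\le C(\sigma^2+\sigma^4),$$

uniformly in $J$. With an independent copy $T_J'$,

$$|\phi_J|^2=E\cos t(T_J-T_J')=1-t^2\sigma^2\{1+O(t_*^2+c_0)\}.$$

Also $V_J=\frac12t^2\{1+O(t_*^2)\}\sum_{j\in J}EY_j^2$. This proves the assertion in this range, if $t_*$ and $c_0$ are small.

Now let $|t|>t_*$, so that $|J|b\le c_0/t_*^2$. Write $e^{\mathrm itY_j}-1=Z_j=z_j(X_j)$ and $\beta_j=\int|z_j(y)|\,dy$. By (A1) and (A2), $|EZ_j|\le C\beta_j\le Cb$ and $E|Z_iZ_j|\le C\beta_i\beta_j$ for $i\ne j$.

The function $z_j$ is supported in an interval of length $O(b)$ on which $f\ge f(x)/2$. The Cauchy–Schwarz inequality therefore gives

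$$\beta_j^2\le CbE|Z_j|^2=2CbE(1-\cos tY_j),\qquad \Big(\sum_{j\in J}\beta_j\Big)^2\le C|J|bV_J.$$

With all indices in $J$,

$$\prod_j(1+Z_j)=1+\sum_jZ_j+\sum_{i<j}Z_iZ_j\prod_{k<i}(1+Z_k),$$

and $|1+Z_k|=1$. Taking expectations and logarithms yields

$$\log|\phi_J|=\operatorname{Re}\sum_jEZ_j+O\Big(\Big(\sum_j\beta_j\Big)^2\Big)=-V_J\{1+O(|J|b)\}.$$

It remains to take $c_0$ small compared with $t_*^2$. □

*Proof of Lemma 3.5.* We first show that $V=V_{(n/2,n]}(t)$ satisfies

$$V\ge cN\theta/\log^2(n+|t|).\tag{4.2}$$

For $|t|\le1/\sup|K|$ this follows from Lemma 3.1(b). For larger $|t|$, choose $c'>0$ so that $\Omega=\{u:|K(u)|\ge c'\}$ has positive measure. For $j>n/2$, (A1) gives

$$E(1-\cos tY_j)\ge cb\int_\Omega\Big\|\frac{tK(u)}{2\pi}(j/n)^s\Big\|^2du.$$

Summing over $j$ and applying Lemma 3.3 under the integral proves (4.2).

Put $\ell=\lfloor c_0/(2b\theta)\rfloor$. Cut $(n/2,n]$ into successive intervals $W_1,\dots,W_M$ of length $\ell$ and a shorter remainder. If $c_1$ is small, the hypotheses imply $L\le M\le CN\theta$ and $qR\le\ell$. Write

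$$V_k=V_{W_k}(t),\qquad \beta_k=|\phi_{[1,\max W_k]}(t)|,\qquad \Delta=C^R\{\alpha(q)+(qb)^{R/4}\}.$$

By Lemma 3.4, $V_k\le1/2$ and

$$|\phi_{W_k}|\ge e^{-5V_k/4}\ge1/2,\qquad |\phi_{W_k\cup W_{k+1}}|\le e^{-3(V_k+V_{k+1})/4}.$$

Apply Lemma 3.2 with $W=W_k$ and with $J_-$ consisting of all earlier positive indices. Take first $J_+=W_{k+1}$, and then let $J_+$ consist of all later indices up to $n$. We obtain

$$\beta_{k+1}\le e^{V_k/2-3V_{k+1}/4}\beta_k+2\Delta,\qquad |\phi(t)|\le2(\beta_k+\Delta).$$

The product of the multipliers that lead from $\beta_k$ to $\beta_{k'}$ is at most $C\exp(-\frac14\sum_{h=k}^{k'}V_h)$. Hence, for every run $W_k,\dots,W_{k+L-1}$ of $L$ blocks,

$$|\phi(t)|\le C\exp\Big(-\frac14\sum_{h=k}^{k+L-1}V_h\Big)+CL\Delta.$$

The $M$ blocks can be covered by at most $2M/L$ such runs, and $\sum_{h\le M}V_h\ge V-1$. So for some run the sum in the exponent is at least $(V-1)L/(2M)$. Now use (4.2). □

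*Proof of Lemma 3.6.* Let $3\eta\tau\le1/2$ and $r\eta<(1-\gamma)/2$. Put $t=u/B$ and $L_*=n^{1-3\eta}$. By Lemma 3.1(b), every interval with $|J|\le3L_*$ satisfies

$$|\phi_J(t)-1|\le Ct^2bL_*\le Cn^{-\eta}.$$

All logarithms below are therefore principal values taken near $1$.

Define $k_0=0$, $\ell_i=\lceil(k_i+1)^\gamma\rceil$ and $k_{i+1}=\min(k_i+\ell_i,n)$, stopping at $n$. This cuts $[1,n]$ into $O(N)$ blocks $(k_i,k_{i+1}]$, each of length at most $L_*$. Let $L_i$ be the number of the form $2^h\ell_i$ in $[L_*,2L_*)$. Put

$$\psi_{i,L}=\log\phi_{(k_i-L,k_{i+1}]}-\log\phi_{(k_i-L,k_i]},\qquad \psi_i=\psi_{i,L_i},\qquad \Psi=\sum_i\psi_i.$$

*Step 1. We prove that $|\psi_i^{(l)}(t)|\le C$ for $1\le l\le r$.* The sum of the $b_j$ over the positive indices in $(k_i-\ell_i,k_{i+1}]$ is bounded. By Lemma 3.1(a), the number of events $A_j$ that occur in this interval has a bounded $r$-th moment. Hence $E|T_J|^r\le C$ for its subintervals $J$, and so $|\psi^{(l)}_{i,\ell_i}|\le C$.

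Let $\ell_i\le L\le L_i/2$. With $J_-=(k_i-2L,k_i-L]$, $W=(k_i-L,k_i]$ and $J_+=(k_i,k_{i+1}]$, we have

$$\psi_{i,2L}-\psi_{i,L}=\log\Big(1+\frac D{\phi_{J_-\cup W}\,\phi_{W\cup J_+}}\Big).$$

Fix an integer $R\ge r+4\tau/\eta$ and take $q=\lfloor L/R\rfloor$ in Lemma 3.2. Since $\delta\le Cn^{-\eta}$, we get $|D^{(l)}|\le CL^{l-\tau}$ for $0\le l\le r$. This bound is trivial when $L<R$.

The denominator is close to $1$, and its $l$-th derivative is $O(L^l)$. So the $l$-th derivative of $\psi_{i,2L}-\psi_{i,L}$ is $O(L^{l-\tau})$. Since $\tau>r$, we can sum over $L=\ell_i,2\ell_i,\dots,L_i/2$.

*Step 2. We prove that $|\phi(t)-e^{\Psi(t)}|\le Cn^{-r}$.* Apply Lemma 3.2 with $J_-=[1,k_i-L_i]$, which may be empty, $W=(k_i-L_i,k_i]$, $J_+=(k_i,k_{i+1}]$ and $q=\lfloor L_i/R\rfloor$. It gives

$$\big|\phi_{[1,k_{i+1}]}-e^{\psi_i}\phi_{[1,k_i]}\big|\le CL_*^{-\tau}\le Cn^{1/2-\tau}.\tag{4.3}$$

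We have $\psi_h(0)=\psi_h'(0)=0$. By Lemma 3.1(b),

$$-\sum_{h>i}\psi_h''(0)\ge\sum_{k_{i+1}<j\le n}\big(EY_j^2-Cb\,b_j^{1/4}\big)\ge0.$$

Indeed, each term with $j>n/2$ is at least $cb$. The terms with $j\le n/2$ have sum at least $-o(N)$, and they occur only when all terms with $j>n/2$ do.

By Step 1 and Taylor's formula, $\operatorname{Re}\sum_{h>i}\psi_h(t)\le CN|t|^3\le C$. Iterating (4.3) now gives $|\phi-e^\Psi|\le Cn^{3/2-\tau}\le Cn^{-r}$.

*Step 3. We expand $e^\Psi$.* For $l\ge2$, the number $\mathrm i^{-l}\psi_i^{(l)}(0)$ is the sum of $\operatorname{cum}(Y_{j_1},\dots,Y_{j_l})$ over the tuples with largest index in $(k_i,k_{i+1}]$ and smallest index greater than $k_i-L_i$. So $\Psi^{(l)}(0)$ counts no tuple twice, and it omits only tuples of diameter at least $L_*$. By (3.2), for $2\le l\le r-1$,

$$\big|\Psi^{(l)}(0)-\mathrm i^l\operatorname{cum}_l(T)\big|\le CnL_*^{l-1-\tau}\le Cn^{3/2-r}\le CN^{1-r/2}.$$

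By Step 1, $|\Psi^{(r)}|\le CN$ on the range considered. Taylor's formula gives

$$\Psi(u/B)=-\frac{u^2}2+p(1)+O\big(N^{1-r/2}(u^2+|u|^r)\big),\qquad p(z)=\sum_{l=3}^{r-1}\frac{\kappa_l(\mathrm iu)^l}{l!}z^{l-2}.$$

Both $p(1)$ and the remainder are bounded, because $(1+|u|)^r=o(\sqrt N)$.

By definition, $e^{u^2/2}\widehat G(u)$ is the Taylor polynomial of degree $r-3$ of $e^{p(z)}$, evaluated at $z=1$. On the circle $|z|=\varrho:=\sqrt N(1+|u|)^{-3}\ge2$, the bounds on $\kappa_l$ give $|e^{p(z)}-1|\le C\min(1,|u|^3)$. Cauchy's estimates then yield

$$\big|e^{p(1)}-e^{u^2/2}\widehat G(u)\big|\le C\min(1,|u|^3)\,\varrho^{2-r}\le CN^{1-r/2}(u^2+|u|^{3r}).$$

Together with Step 2, this proves the lemma. □
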